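# An Amortized Separation Oracle for Cutting Plane Methods on Networks, and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutting plane method in dimension $k$ calls its oracle $\tilde O(k)$ times. When each call is a minimum-cost flow problem on $m$ arcs, the calls cost about $km$ in total. We remove this factor $k$ when the queries involve a small part of the network. For polynomially bounded data and inverse polynomial accuracy, we obtain randomized algorithms with the following arithmetic running times.

- Minimum-cost flow with $k$ linear side constraints $Af\le b$, satisfied up to the given accuracy, takes time $(m+k\cdot\mathrm{nnz}(A))\,m^{o(1)}+\tilde O(k^3)$.
- Minimizing separable convex arc costs plus an arbitrary convex function of $k$ arcs, all Lipschitz, takes time $m^{1+o(1)}+\tilde O(k^3)$ and $\tilde O(k)$ first-order oracle calls.

We get similar bounds for zero-sum games between two flows that interact on $k$ arcs, and for minimizing a directed cut function plus a submodular function of $k$ vertices.

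The results come from a deterministic data structure that answers $T$ adaptive separation queries about $k$ arcs in total time $(m+Tk)m^{o(1)}$. It is allowed to halt once it has found a flow that approximately realizes a convex combination of the queries. This is enough for a cutting plane method.

## 1 Introduction

Jiang, Lee, Song and Wong [JLSW20] solve convex feasibility in $\mathbb R^k$ in time $O(k\cdot \mathrm{SO}\log\kappa+k^3\log\kappa)$. Here $\mathrm{SO}$ is the cost of a separation oracle call and $1/\kappa$ is the relative accuracy. They obtain the second term by amortizing linear algebra over the iterations. The number of calls in the first term is essentially optimal [NY83].

Often the first term dominates, because the oracle must itself solve a large problem. A classical example is a flow problem with a few complicating constraints. Lagrangian relaxation turns it into a low-dimensional convex problem whose oracle is a minimum-cost flow computation [DW60, AMO93]. Consecutive queries can have completely different optimal flows, so a warm start gives no evident saving. *Can all the oracle calls together be answered in about the time of one?*

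We show that they can, apart from the time spent on the arcs that the queries mention.

A *tension* in a directed graph is a vector of potential differences across its arcs. A *network polytope* is a set
$$\mathcal F=\{x\in x^0+V:\ x^-\le x\le x^+\}\subset\mathbb R^m,$$
where $V$ is the direct sum of the circulation space of one graph and the tension space of another. Either graph may be empty. We call $\mathcal F$ *$U$-bounded* if $\|x^\pm\|_\infty\le U$ and the given point $x^0$ is at least $1/U$ away from every bound.

Fix costs $c$ and a set $S$ of $k$ coordinates, called *ports*. A query $(z,\zeta)$ asks whether some $x\in\mathcal F$ has $x_S=z$ and $c^\top x\le\zeta$.

**Theorem 1.1 (Main result).** *Let $U=m^{O(1)}$, let $\mathcal F$ be $U$-bounded, and let $\|c\|_\infty\le U$ and $T\le U$. There is a deterministic data structure that receives up to $T$ adaptively chosen queries $(z,\zeta)\in[-U,U]^{k+1}$, and on each does one of the following.*

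1. ***Separate.** It returns $g\in\mathbb R^S$ with $\|g\|_\infty\le m^{O(1)}$ such that $c^\top x>\zeta+g^\top(x_S-z)$ for all $x\in\mathcal F$.*
2. ***Halt.** It returns $x\in\mathcal F$ and a convex combination $(\hat z,\hat\zeta)$ of the queries so far, such that $\|x_S-\hat z\|_\infty\le 1/U$ and $c^\top x\le\hat\zeta+1/U$. It then accepts no more queries.*

*The total time is $(m+Tk)\,m^{o(1)}$.*

Time counts arithmetic operations, comparisons and roots of real numbers. We do not analyze bit complexity.

### 1.1 Applications

In the next four theorems, all input numbers and Lipschitz constants are at most $U=m^{O(1)}$ in absolute value. The algorithms succeed with high probability, and their only randomized part is the method of [JLSW20]. The proofs are in Appendix A.

**Theorem 1.2 (Side constraints).** *Consider a feasible minimum-cost flow problem with $m$ arcs, integer capacities, demands and costs, and $k$ additional constraints $Af\le b$. In time*
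$$(m+k\cdot\mathrm{nnz}(A))\,m^{o(1)}+\tilde O(k^3)$$
*we can find a flow that meets the capacities and demands exactly, violates each side constraint by at most $1/U$, and costs at most $\mathrm{OPT}+1/U$.*

For example, $m^{1/3}$ side constraints with $m^{2/3}$ nonzeros can be handled in almost-linear time, whereas one flow computation per oracle call takes about $m^{4/3}$. The theorem covers equal-flow constraints, and multicommodity flows in which few arcs have a shared capacity.

**Theorem 1.3 (Convex couplings).** *Let $\mathcal F$ be a $U$-bounded network polytope, or a nonempty flow polytope with integer data. Let each $\phi_e$ be convex, Lipschitz and computable in constant time. Let $h:\mathbb R^k\to\mathbb R$ be convex and Lipschitz, with value and subgradient computable in time $\mathcal T$. We can minimize $\sum_e\phi_e(x_e)+h(x_S)$ over $\mathcal F$ to additive error $1/U$ in time $m^{1+o(1)}+\tilde O(k\mathcal T+k^3)$.*

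**Theorem 1.4 (Games).** *Two players choose flows $f,f'$ from nonempty flow polytopes with integer data and $m$ arcs in total. The payoff is $c^\top f-c'^\top f'+f_S^\top Qf'_{S'}$, where $|S|,|S'|\le k$. We can find strategies with duality gap at most $1/U$ in time $m^{1+o(1)}+\tilde O(k^3)$.*

**Theorem 1.5 (Cuts with a submodular term).** *Let $F(X)=\mathrm{cut}(X)+\sum_{v\in X}a_v+F_0(X\cap K)$. Here $\mathrm{cut}$ is the cut function of a capacitated directed graph with $m$ arcs and $O(m)$ vertices, $|K|=k$, and $F_0$ is submodular with evaluation time $\mathrm{EO}$. If the capacities, the $a_v$ and the values of $F_0$ are integers bounded by $U$, we can find an exact minimizer of $F$ in time $m^{1+o(1)}+\tilde O(k^2\,\mathrm{EO}+k^3)$.*

| Problem | [JLSW20] with one flow computation per call | This paper |
|---|---|---|
| Side constraints | $km+k\cdot\mathrm{nnz}(A)+k^3$ | $m+k\cdot\mathrm{nnz}(A)+k^3$ |
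| Convex couplings | $km+k\mathcal T+k^3$ | $m+k\mathcal T+k^3$ |
| Games | $km+k^3$ | $m+k^3$ |
| Cuts with a submodular term | $km+k^2\mathrm{EO}+k^3$ | $m+k^2\mathrm{EO}+k^3$ |

*Table 1. Running times, omitting factors $m^{o(1)}$.*

### 1.2 Previous works

Vaidya [V89] gave an efficient cutting plane method with $O(k\log\kappa)$ oracle calls. Its overhead was reduced in [LSW15] and [JLSW20], and the preprint [Pre26a] gives a deterministic method with quadratic work per iteration. Norton, Plotkin and Tardos [NPT92] treat a fixed number of side constraints in strongly polynomial time.

Minimum-cost flow takes almost-linear time [CKL+22, BCK+23], and [Pre26b] announces near-linear time. Used as a black box, either is run $\tilde O(k)$ times in the problems above. For Theorem 1.5, the reduction of [AKM+21] also applies, with a number of maximum flow computations polynomial in $k$. We know of no earlier bound of the form $m^{1+o(1)}+\mathrm{poly}(k)$ for these problems on general graphs.

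### 1.3 The $\ell_1$ interior point method

The algorithm of [CKL+22] decreases a barrier potential by $m^{1+o(1)}$ small steps, each along an approximate minimum-ratio cycle. Deterministic dynamic data structures for these steps were given in [CKL+24] for circulations and in [BCK+24] for tensions. We use both as black boxes.

The closest precedent for Theorem 1.1 is thresholded minimum-cost flow [BLS23, CKL+24, BCK+24]. There, one potential pays for a whole sequence of updates, and the algorithm stops when the optimum crosses a threshold. Those updates must be monotone. Our queries can change arbitrarily.

### 1.4 Overview of our approach

We keep one interior point for the entire query sequence. Its ports follow a running average of the queries. Given a new query, we try to move the average slightly toward it and to move the interior point along.

An attempt costs $km^{o(1)}$. Within logarithmically many attempts, either a potential drops by $k/m^{o(1)}$, or the resistance at the ports gives a separating hyperplane. The total available drop is $m^{1+o(1)}+O(Tk)$.

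### 1.5 Discussion of optimality

Theorem 1.3 contains general convex minimization in $\mathbb R^k$, so it needs $\Omega(k)$ oracle calls. Its $k^3$ term comes entirely from the cutting plane method.

Some halting rule is necessary under the online matrix-vector conjecture [HKNS15]. View an $n\times n$ Boolean matrix as a bipartite graph with arcs of cost $-1$. Connect each vertex to a root by a port and by a free bypass arc. With the ports set to Boolean vectors $u,v$, cost $-1$ is achievable exactly when the submatrix indexed by $u$ and $v$ is nonzero. An oracle with our running time that could confirm feasibility and continue would answer $n$ such queries in time $n^{2+o(1)}$.

Our results give no gain when $k=m^{o(1)}$ or $\mathrm{nnz}(A)\ge m$. They also do not cover exponentially small errors.

### 1.6 Related works

Dong et al. [DJL+22] reduce the number of oracle calls for sums of low-dimensional convex functions. Several of our tools have familiar origins:

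- A quadratic penalty with a linear bias is an augmented Lagrangian [H69].
- Our approximate optimality condition resembles Ekeland's [E74].
- Temporary strengthening of a barrier appears in [M13].
- Composing solvers to drive down a residual appears in [S17].
- Repeated piecewise linear approximation is standard for separable convex costs [HS90].

## 2 Our Techniques

### 2.1 Springs in place of constraints

Moving toward a query means moving all $k$ ports in fixed proportions. Imposing this at every interior point step would reintroduce a factor $k$. We instead attach a quadratic penalty, or *spring*, to each port and move its center. The objective stays separable, so the dynamic data structures apply.

### 2.2 Accurate forces from approximate steps

The spring forces determine the separating hyperplane, so they must be very accurate. We refine them in rounds with geometrically smaller steps. Each round also demands a better ratio of gain to length than the previous one. This bounds its total gain by the previous round's error, so it takes only $km^{o(1)}$ steps.

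### 2.3 Replaying a move

A soft spring is cheap to move but leaves the ports inaccurate. A stiff spring is accurate, but moving it injects too much energy. We therefore move once with a soft spring and obtain a displacement $d$. We then repeat the move with a stiffer spring, translating the whole point along $d$ as we go. The new spring only has to correct the error of the previous attempt.

The barrier may be far from smooth along $d$. We add temporary *walls* that keep each slack above a small fraction of its values at the two ends of the previous attempt. They have total weight $O(k\log m)$, so they barely affect the separating hyperplane.

**Organization.** Section 3 collects the tools. Section 4 proves Theorem 1.1 from two subroutines, which are analyzed in Sections 5 and 6. Section 7 shows how their inputs are maintained. Appendix A proves the applications.

## 3 Preliminaries

### 3.1 Notations

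We assume that $m$ is large, $k\ge1$ and $U\ge m$. The notation $\tilde O$ hides powers of $\log m$. We use the scaled inner product on the ports
$$\langle x,y\rangle=N\sum_{e\in S}x_ey_e,\qquad |x|^2=\langle x,x\rangle,\qquad N=U^9 .$$
Its arguments may lie in $\mathbb R^m$ or in $\mathbb R^S$.

### 3.2 Cutting plane method

**Theorem 3.1** ([JLSW20, Theorem 4.1 and Appendix A]). *Given a box of radius $R$ in $\mathbb R^k$ and $\eta>0$, put $\kappa=kR/\eta$. There is an algorithm that makes $O(k\log\kappa)$ queries $z_t$ in the box, receives a nonzero vector $a_t$ for each, and uses $O(k^3\log\kappa)$ further time. With high probability in $k$, the set of points $z$ in the box with $a_t^\top(z-z_t)<0$ for all $t$ contains no ball of radius $\eta$.*

The analysis bounds the volume of a polytope containing this set, and the answers may depend on earlier queries. If some $a_t$ is zero, the set is empty and we stop. For $k\le m^{1/4}$ we use Vaidya's deterministic method, whose overhead is then $\tilde O(m)$.

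### 3.3 Dynamic minimum-ratio steps

**Theorem 3.2** ([CKL+24, Section 3] and [BCK+24, Section 5]). *There is $\gamma_0=m^{o(1)}$ with the following property. For a fixed threshold $q\in[m^{-o(1)},1]$, a deterministic data structure stores lengths $\ell>0$, a gradient $g$ and a vector $y\in V$. The lengths, their inverses and the gradient must be polynomially bounded. After $m^{1+o(1)}$ initialization time, it supports these operations in amortized time $m^{o(1)}$.*

- *Update the length and gradient of one coordinate.*
- *Read one coordinate of $y$.*
- *Step. Either certify that $|g^\top\Delta|\le q\sum_e\ell_e|\Delta_e|$ for all $\Delta\in V$, or add to $y$ some $\Delta\in V$ with $\sum_e\ell_e|\Delta_e|\le1$ and $g^\top\Delta=-q/\gamma_0$.*

*After a step it reports a set containing every $e$ for which $\ell_ey_e$ has changed by more than $1$ since $e$ was last updated or reported. The total size of these sets is $m^{o(1)}$ times the number of steps.*

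The two papers treat circulations and tensions respectively. For a direct sum we run both. Long operation sequences are handled by periodic rebuilding. We may assume $\gamma_0\ge\log m$.

| Parameter | Value | Role |
|---|---|---|
| $r$ | $\lceil(\log m/\log\gamma_0)^{1/3}\rceil$ | number of scales |
| $M$ | $U^{12/r}$ | ratio between scales |
| $\gamma$ | $(32\gamma_0)^{r+1}$ | quality of Relax |
| $\delta$ | $\gamma^{-2}$ | relative energy error |
| $\tau_i$ | $M^{-3}\gamma^{-6i}$ for $0\le i\le 2r+2$ | tolerances |
| $\tau_*$ | $\tau_{2r+2}$ | smallest tolerance |
| $\iota$ | $\tau_*/M^3$ | basic step length |
| $p_0$ | $\lceil3\log_2m\rceil$ | exponent of the walls |
| $\Lambda$ | $8\gamma m$ | scale of the potential |

*Table 2. Parameters.*

We have $r\to\infty$ and $\log\gamma=O(r^{-2}\log m)$. Hence $M\ge\gamma^{10}$ and $\gamma\ge\log^2m$, and $M$, $\gamma$, $1/\tau_*$ and $1/\iota$ are all $m^{o(1)}$.

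### 3.4 Barriers and stationary points

Each coordinate has two *slacks*, namely $(x_e-x_e^-)/(x_e^+-x_e^-)$ and one minus this number. Let $\Omega$ be the set of points of $\mathcal F$ whose slacks are all positive.

A *term* is a nonnegative function $\varphi(s(x))$ of one slack, with $\varphi'(s)=-As^{-p-1}$ for some $A>0$ and $0\le p\le p_0$. Its *weight* is $s|\varphi'(s)|$. Our barrier has two terms per slack:
$$B(x)=\sum_s\Big(\log\frac1{s(x)}+\frac{\nu}{s(x)}\Big),\qquad \nu=U^{-10}.$$

A *potential* $\Phi$ is the sum of an affine function, $B$, and possibly further terms. Summing over the terms of $\Phi$, define
$$\|\Delta\|_x=\sum_\varphi|\nabla\varphi(x)^\top\Delta|=\sum_e\ell_e(x)|\Delta_e|,\qquad \rho(x,y)=\sum_\varphi|\varphi(x)-\varphi(y)|.$$
Then $\rho$ is a metric and $\ell_e(x)\ge1/(2U)$. Let $D(y,x)=\Phi(y)-\Phi(x)-\nabla\Phi(x)^\top(y-x)$.

Let $P$ be $\Phi$, or $\Phi$ plus a spring $\frac t2|x-y|^2$. We call $x$ *$\tau$-stationary* for $P$ if $|\nabla P(x)^\top\Delta|\le\tau\|\Delta\|_x$ for all $\Delta\in V$.

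**Lemma 3.3.** *Let $x,y\in\Omega$.*

*(a) $\|y-x\|_x\le\rho(x,y)+D(y,x)$.*

*(b) If $x$ is $\tau$-stationary for $\Phi$ and $\tau\le1/2$, then $\Phi(y)\ge\Phi(x)+\frac12D(y,x)-\tau\rho(x,y)$.*

*(c) If a term of $B$ has $|\varphi'(s(y))|>2|\varphi'(s(x))|$, then its weight at $y$ is at most $32$ times its contribution to $D(y,x)$.*

*Proof.* Part (a) is the triangle inequality for each term, and (b) follows from (a). For (c), put $s=s(y)$. The contribution is $\int_s^{s(x)}(|\varphi'(v)|-|\varphi'(s(x))|)\,dv$. Since $p\le1$, we have $|\varphi'(v)|\ge\frac34|\varphi'(s)|$ on $[s,9s/8]$. So this interval lies in the range of integration, and the integrand on it is at least $|\varphi'(s)|/4$. ∎

## 4 Main Data Structure for Amortized Separation

### 4.1 Subroutines

The algorithm keeps an implicit *current point* in $\Omega$ and moves it with two subroutines. Their running times are amortized.

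**Theorem 4.1 (Relax).** *Let $P=\Phi+\frac t2|\cdot-\,y|^2$, with $0\le t\le1$, be an objective used in this section or in Section 6. Let $\tau$ be one of the $\tau_i$. Then $\mathrm{Relax}(P,\tau)$ moves the current point from $x$ to a $\tau$-stationary point $x'$ and computes a charge $w\ge0$ with*
$$P(x')\le P(x)-w,\qquad \tau\rho(x,x')\le\gamma w. \tag{1}$$
*It takes time $(k+w)m^{o(1)}$. Both (1) and the time bound also hold at every intermediate step, with $w$ the charge so far.*

**Theorem 4.2 (Push).** *Let the current point $a$ be $\tau_*$-stationary for a potential $\Phi$ whose terms are those of $B$, with $\Phi(a)=0$. Let $y\in\mathbb R^S$ with $\|y\|_\infty\le2U$. In time $km^{o(1)}$, $\mathrm{Push}(\Phi,y)$ moves to a point $b$ with $\tau_*\rho(a,b)\le\delta k$, and has one of two outcomes.*

- ***Success.** $\Phi(b)+\frac12|b-a-y|^2\le(1+\delta)k$.*
- ***Failure.** $\Phi(b)+\frac12|b-a|^2\le2k$, and it returns $g\in\mathbb R^S$ with $|g|^2\le4k$, $\langle g,y\rangle\ge k$, and*
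$$\Phi(x)\ge\langle g,x-a-y\rangle-\rho(a,x)-6\gamma k\quad\text{for all }x\in\Omega. \tag{2}$$

### 4.2 The algorithm

We maintain a number $\mu>0$ and a convex combination $(\bar z,\bar\zeta)$ of the queries and the dummy query $(x_S^0,-U^6)$. Define
$$E(x)=c^\top x-\bar\zeta,\qquad \Pi(x)=\frac{E(x)}\mu+B(x)+\frac12|x-\bar z|^2 .$$
Let $\bar\Pi=C(\Lambda\log U+Tk)$ for a large constant $C$. For the pending query $(z,\zeta)$ and a vector $v\in\mathbb R^S$, put
$$\mathrm{pull}(v)=\frac{\zeta-\bar\zeta}{\mu}-\langle v,z-\bar z\rangle .$$
If $v=\bar z-x_S$ is the spring force, this is the rate at which $\Pi$ decreases as $(\bar z,\bar\zeta)$ moves toward the query.

Initially $x=x^0$, $\mu=U^6$, and $(\bar z,\bar\zeta)$ is the dummy. We then call Settle.

> **Settle.**
> 1. Run $\mathrm{Relax}(\Pi,\tau_*)$. If its charge exceeds $\bar\Pi$, interrupt it and halt.
> 2. Estimate $E/\mu$ to within $\Lambda$, using Lemma 7.1. If the estimate is at least $7\Lambda$, return.
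> 3. If $\mu\le1/(8\Lambda U)$, halt. Otherwise halve $\mu$ and go to 1.
>
> **Query$(z,\zeta)$.**
> 1. Let $a$ be the current point, $u=\bar z-a_S$, and
> $$\Phi(x)=c^\top(x-a)/\mu+B(x)-B(a)-\langle u,x-a\rangle.$$
> 2. If $\mathrm{pull}(u)\le\Lambda$, answer $\mu Nu$.
> 3. Put $\sigma=k/\mathrm{pull}(u)$ and $y=\sigma(z-\bar z)$. Run $\mathrm{Push}(\Phi,y)$.
> 4. If it fails with vector $g$, record $\mu N(u+g)$, call Settle, and answer with the recorded vector.
> 5. Otherwise set $(\bar z,\bar\zeta)\leftarrow(1-\sigma)(\bar z,\bar\zeta)+\sigma(z,\zeta)$, call Settle, and go to 1.

Whenever Settle returns, the current point is $\tau_*$-stationary for $\Pi$ and $E/\mu\ge6\Lambda$. In particular $\Pi\ge0$. Since $\nabla\Phi(a)=\nabla\Pi(a)$, Theorem 4.2 applies. We also have $0<\sigma<1$ and $\mu\ge1/(16\Lambda U)$ throughout.

Theorem 1.1 follows from the next three lemmas.

### 4.3 Running time analysis

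**Lemma 4.3.** *Outside calls to Push we have $\Pi\le\bar\Pi$. The total time is $(m+Tk)m^{o(1)}$.*

*Proof.* Initially $\Pi\le2\Lambda$. Each of the $O(\log U)$ halvings of $\mu$ adds $E/\mu\le8\Lambda$. A failed push adds $\Phi(b)+\frac12|b-a|^2\le2k$, and there is at most one per query.

Consider a successful push. Let $\Pi'$ be the potential after $(\bar z,\bar\zeta)$ is updated, and let pull refer to the old $(\bar z,\bar\zeta)$. Expanding the square gives
$$\Pi'(b)-\Pi(a)=\Phi(b)+\tfrac12|b-a-y|^2-\sigma\,\mathrm{pull}(u)\le\delta k .$$
Suppose the next Relax finishes at $a'$ with charge $w$ and force $u'$. Then
$$\Pi(a)-\Pi'(a')\ge w-\delta k. \tag{3}$$
The potential is jointly convex in $x$ and $\sigma$, and its $\sigma$-derivative at the new state is $-\mathrm{pull}(u')$. Expanding around that state, with stationarity and Lemma 3.3(a), gives
$$\Pi(a)-\Pi'(a')\ \ge\ \sigma\,\mathrm{pull}(u')-\tau_*\rho(a,a')\ \ge\ \sigma\,\mathrm{pull}(u')-\delta k-\gamma w. \tag{4}$$

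Call the push *productive* if $\Pi(a)-\Pi'(a')\ge k/(5\gamma)$. If it is not, (3) gives $w\le k/(4\gamma)$, and then (4) gives $\sigma\,\mathrm{pull}(u')\le k/2$. Unless $\mu$ changes, the pull in the next iteration is $(1-\sigma)\mathrm{pull}(u')\le\mathrm{pull}(u)/2$.

As long as $\Pi\le\bar\Pi$, we have $|u|^2\le2\bar\Pi$, so the pull is $U^{O(1)}$. Hence a run of unproductive pushes with the same query and the same $\mu$ has length $O(\log U)$. It adds $O(\delta k\log U)\le k/(10\gamma)$ to $\Pi$.

If there have been $J$ productive pushes, there have been at most $J+T+O(\log U)$ such runs. By induction, therefore,
$$\Pi\le\bar\Pi-Jk/(10\gamma).$$
Since $\Pi\ge0$ before every push, there are $O(\gamma\bar\Pi\log U/k)$ pushes in all.

All increases of $\Pi$ thus sum to $O(\bar\Pi)$. This bounds the total charge in the calls to Settle that return. A call that halts has charge $O(\bar\Pi\log U)$. Theorems 4.1 and 4.2 and Lemma 7.1 now give the time bound. ∎

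### 4.4 Correctness

**Lemma 4.4.** *Every answer separates the query as required by Theorem 1.1.*

*Proof.* Put $v=u+g$, with $g=0$ if the answer comes from line 2. All quantities refer to the last execution of line 1. We must show that
$$L(x)=\frac{c^\top x-\zeta}\mu-\langle v,x-z\rangle$$
is positive on $\mathcal F$. For $x\in\Omega$, the definitions give
$$L(x)=\Phi(x)-\langle g,x-a\rangle+B(a)-B(x)+\frac{E(a)}\mu-\mathrm{pull}(v)+\langle v,u\rangle .$$
Since terms are nonnegative, $\rho(a,x)\le B(a)+B(x)$.

If the answer comes from line 2, Lemma 3.3(b) gives $\Phi(x)\ge-\rho(a,x)$. Hence $L(x)\ge5\Lambda-2B(x)$.

If it comes from line 4, then $\langle v,u\rangle\ge-|g|^2/4\ge-k$. Also, because $\langle g,y\rangle\ge k$ and $\sigma<1$,
$$\mathrm{pull}(v)+\langle g,y\rangle=\frac{k-\langle g,y\rangle}{\sigma}+\langle g,y\rangle\le k .$$
By (2), $L(x)\ge6\Lambda-8\gamma k-2B(x)\ge5\Lambda-2B(x)$.

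If all slacks of $x$ are at least $\nu$, then $B(x)\le\Lambda$, so $L(x)\ge3\Lambda$. Any point of $\mathcal F$ becomes such a point when mixed with $x^0$ with weight $2U^2\nu$. This moves each coordinate by at most $4U^3\nu$. Since $|v|=O(U)$ and $1/\mu=O(U^3)$, we have $\|\nabla L\|_1=O(U^6)$. So mixing changes $L$ by $O(1/U)$, and $L>0$ on $\mathcal F$. Finally, $\mu Nv$ is polynomially bounded. ∎

**Lemma 4.5.** *When the algorithm halts, its current point $x$ meets the requirement of Theorem 1.1.*

*Proof.* If Relax was interrupted, then $\Pi<0$, so $E<0$. Otherwise $E\le8\Lambda\mu\le1/U$. In both cases $c^\top x\le\bar\zeta+1/U$. Moreover,
$$\tfrac12|x-\bar z|^2\le\bar\Pi-E/\mu=O(U^6),$$
so $\|x_S-\bar z\|_\infty\le1/(2U)$.

Let $\alpha$ be the weight of the dummy. From $-U^3\le c^\top x\le-\alpha U^6+U+1$ we get $\alpha=O(U^{-3})$. Remove the dummy and renormalize to obtain $(\hat z,\hat\zeta)$. Then $\hat\zeta\ge\bar\zeta$ and $\|\hat z-\bar z\|_\infty\le2U\alpha\le1/(2U)$. ∎

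## 5 Relaxation with Accurate Forces

Relax has rounds $j=0,\dots,r$, with parameters
$$\eta_j=M^{-j},\qquad \beta_j=\sqrt{tN\eta_j},\qquad q_j=\tfrac\tau8(32\gamma_0)^{j-r}.$$
We keep one copy of Theorem 3.2 for each pair $(\tau,j)$, with threshold $q_j$. All $O(r^2)$ copies store the same lengths $\tilde\ell$ and gradient $\tilde g$. Round $j$ calls Step on its copy until the copy certifies. Each returned $\Delta$ moves the current point by $\iota\eta_j\Delta$.

Lemma 7.1 shows that, at every point $x$ visited in round $j$,
$$\tfrac12\le\frac{\tilde\ell_e}{\ell_e(x)+\beta_j\mathbf 1_{e\in S}}\le2,\qquad |\tilde g_e-\partial_eP(x)|\le\frac{\tau_*}M\tilde\ell_e . \tag{5}$$
Note that $\tau_*/M\le q_j/(2\gamma_0)$.

*Proof of Theorem 4.1.* By (5), a step in round $j$ decreases $P$ by at least $\iota\eta_jq_j/(2\gamma_0)$. We define this number to be its charge. The step has $\rho$-length at most $2\iota\eta_j$. So if round $j$ has total charge $w_j$, it moves a distance of at most $4\gamma_0w_j/q_j$. Since $4\gamma_0\tau/q_0=\gamma$, this proves (1).

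At the last point $x_j$ of round $j$, the certificate and (5) give
$$|\nabla P(x_j)^\top\Delta|\le4q_j\big(\|\Delta\|_{x_j}+\beta_j\|\Delta_S\|_1\big)\quad\text{for all }\Delta\in V. \tag{6}$$
We have $\beta_r\le1/(2U)\le\ell_e$ and $8q_r=\tau$. Hence $x_r$ is $\tau$-stationary.

Round $0$ takes $w_0m^{o(1)}$ steps. For the later rounds, write $\Delta=x_{j+1}-x_j$. By (6) and Lemma 3.3(a),
$$w_{j+1}\le P(x_j)-P(x_{j+1})\le4q_j\rho(x_j,x_{j+1})+\sum_{e\in S}\Big(\beta_j|\Delta_e|-\frac{tN}2\Delta_e^2\Big)\le\frac{w_{j+1}}2+\frac{k\eta_j}2 .$$
Thus $w_{j+1}\le kM\eta_{j+1}$, and round $j+1$ takes $km^{o(1)}$ steps. Each round also begins by updating the $k$ ports. ∎

## 6 Moving the Ports by Replay

Fix $a$ and $\Phi$ as in Theorem 4.2. In this section $\rho$ and $D$ refer to the terms of $B$.

**Lemma 6.1 (Replay).** *Let $\tau=\tau_i$ with $i\le2r+1$, and let $0<t\le1$. Suppose the current point $b$ satisfies*
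$$\Phi(b)\le2k,\qquad \tau\rho(a,b)\le\delta^2k,\qquad t|b-a-y|^2\le4Mk. \tag{7}$$
*In time $km^{o(1)}$ we can move to a point $b'$ with $\Phi(b')\le2k$ and $\tau\rho(a,b')\le5\gamma k$, such that one of the following holds.*

*(i) $\Phi(b')+\frac t2|b'-a-y|^2\le(1+\delta)k$ and $t|b'-a-y|^2\le4k$.*

*(ii) We have found a vector $g$ with the three properties listed under Failure in Theorem 4.2.*

*Proof of Theorem 4.2.* Starting from $b=a$, apply Lemma 6.1 with $t=M^{-r},M^{-r+1},\dots,1$ and tolerances $\tau_0,\tau_1,\dots$ in turn.

After any replay, the first two conditions in (7) hold for the next tolerance, because $5\gamma/\gamma^6\le\delta^2$. The third condition always holds for $t=M^{-r}$, since $|b-a-y|^2\le16NU^2k$. Outcome (i) gives it for the next value of $t$. If all $r+1$ replays have outcome (i), Push succeeds.

If a replay has outcome (ii), keep its vector $g$. Then run $r+1$ more replays with $y$ replaced by $0$, restarting $t$ at $M^{-r}$ and continuing the sequence of tolerances. These cannot have outcome (ii), which requires $\langle g,y\rangle\ge k$. The last one gives $\Phi(b)+\frac12|b-a|^2\le2k$.

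There are at most $2r+2$ replays, so the final point has $\tau_*\rho(a,b)\le\delta k$. ∎

### 6.1 The replay procedure

Put $d=b-a$. For each slack put $\bar s=\max\{s(a),s(b)\}$. Define the walls and the moving objective by
$$W(x)=k\sum_s\Big(\frac{\bar s}{2M\,s(x)}\Big)^{p_0},\qquad P_\theta(x)=\Phi(x)+W(x)+\frac t2|x-a-\theta y|^2 .$$
Choose $\lambda\in[\tau/(2M^3),\tau/M^3]$ so that $(1-1/M)/\lambda$ is an integer.

> **Replay.**
> 1. Set $\theta=1/M$ and move the current point to $x=a+d/M$.
> 2. Run $\mathrm{Relax}(P_\theta,\tau)$ and put $g=t(a+\theta y-x)_S$.
> 3. If $\langle g,y\rangle\ge k$, record $g$ and set $t=0$ for the rest of this replay.
> 4. If $\theta=1$, remove the walls and stop with $b'=x$. Otherwise set $x\leftarrow x+\lambda d$ and $\theta\leftarrow\theta+\lambda$, and go to 2.

The translations are implemented in Section 7 without writing down $d$.

### 6.2 Energy bound

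Let $w$ be the total charge so far in this replay. We prove by induction that
$$P_\theta(x)+w\le\frac{5k}M+\theta\Big(1+\frac\delta2\Big)k,\qquad \tau\rho(a,x)\le\gamma w+(1+6\theta)\delta^2k. \tag{8}$$

**Initial point.** By convexity $\Phi(x)\le2k/M$. By (7) the spring contributes at most $2k/M$. Every slack is at least $\bar s/M$, so $W(x)\le2k/m^2\le k/M$. Each term is monotone along the segment from $a$ to $b$, so $\rho(a,x)\le\rho(a,b)$. Thus (8) holds.

Relax preserves (8) by (1), since adding walls only enlarges the metric. Removing the spring preserves it too. It remains to treat translations.

**Consequences of (8).** We have $\tau_*\le\tau/(2\gamma)$. Lemma 3.3(b) at $a$ therefore gives $\Phi(x)\ge\frac12D(x,a)-w/2-k/2$. Hence
$$\tfrac12D(x,a)+W(x)+\tfrac t2|x-a-\theta y|^2+\tfrac w2\le2k. \tag{9}$$
In particular,
$$w\le4k,\qquad \Phi(x)\ge-3k,\qquad \tau\rho(a,x)\le5\gamma k,\qquad s(x)\ge\frac{\bar s}{4M}\ \text{ for every slack}. \tag{10}$$

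**Length of $d$.** We bound $\|d\|_x$, including the walls. The derivative of a slack along $d$ has absolute value at most $\bar s\le4Ms(x)$. So each term contributes at most $4M$ times its weight. There are three kinds of terms.

- Terms of $B$ with $|\varphi'(s(x))|\le2|\varphi'(s(a))|$ contribute at most $2\rho(a,b)+2D(b,a)$ in total, by Lemma 3.3(a). Lemma 3.3(b) and (7) give $D(b,a)\le6k$.
- The other terms of $B$ have total weight at most $32D(x,a)\le128k$, by Lemma 3.3(c).
- The walls have total weight $p_0W(x)\le2p_0k$.

Since $\tau\le M^{-3}$,
$$\tau\|d\|_x\le2\delta^2k+O(p_0k/M^2)\le3\delta^2k. \tag{11}$$

**One translation.** Put $\psi(\xi)=P_{\theta+\xi}(x+\xi d)$ for $0\le\xi\le\lambda$. Each slack changes by a relative amount of at most $4M\lambda$. So the point stays in $\Omega$, and each $|\varphi'|$ and each $1/s$ changes by a factor of at most $2$. By (11), $\tau\rho(a,x)$ grows by at most $6\lambda\delta^2k$.

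Suppose the spring was not removed in this iteration. Then $x$ is $\tau$-stationary and $\langle g,y\rangle<k$, so
$$\psi'(0)=\nabla P_\theta(x)^\top d+\langle g,y\rangle\le(1+3\delta^2)k .$$
If the spring was just removed, we run line 2 once more before translating. Then the same bound holds with $g=0$.

Using $\varphi''=(p+1)|\varphi'|/s$, (7) and (11), we get
$$\psi''\le t|d-y|^2+16(p_0+1)M\|d\|_x\le M^2k/\tau .$$
Hence $\psi(\lambda)-\psi(0)\le\lambda(1+3\delta^2+1/M)k\le\lambda(1+\delta/2)k$. This completes the induction.

### 6.3 Proof of Lemma 6.1

There are $m^{o(1)}$ calls to Relax, with total charge at most $4k$. This gives the time bound. The bounds on $b'$ follow from (8) and (10). If no vector was recorded, (8) and (9) at $\theta=1$ give (i).

Suppose $g$ was recorded at the point $x$. Then $\langle g,y\rangle\ge k$, and (9) gives $|g|^2\le4tk\le4k$.

Take $x'\in\Omega$ and put $\Delta=x'-x$. A wall term of weight $\omega$ satisfies
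$$-\nabla\varphi(x)^\top\Delta=\omega\Big(\frac{s(x')}{s(x)}-1\Big)\ge-\omega .$$
So $-\nabla\varphi^\top\Delta-\tau|\nabla\varphi^\top\Delta|\ge-2\omega$. Dropping the walls from the stationarity inequality therefore costs at most $4p_0k$. With Lemma 3.3(a), this gives
$$\Phi(x')\ge\Phi(x)+\langle g,x'-x\rangle-\tau\rho(x,x')-4p_0k .$$
Moreover,
$$\langle g,a+y-x\rangle=(1-\theta)\langle g,y\rangle+t|a+\theta y-x|^2\ge0 .$$
By (10), $\Phi(x)\ge-3k$ and $\tau\rho(x,x')\le5\gamma k+\rho(a,x')$. Since $3+4p_0\le\gamma$, inequality (2) follows. ∎

## 7 Maintaining the Current Point

**Lemma 7.1.** *Condition (5) can be maintained at amortized cost $m^{o(1)}$ per step, $km^{o(1)}$ per round of Relax or translation, and $m^{1+o(1)}$ per change of $\mu$. Between calls to Relax in Settle, $E/\mu$ can be estimated to within $m$ in time $km^{o(1)}$.*

*Proof.* **Representation.** Let $X$ be $x^0$ plus the sum of the vectors held by the copies, each scaled by its factor $\iota\eta_j$. Outside replays the current point is $X$. During a replay it is
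$$x=X-(1-\theta)d .$$
A replay begins with $X=b$ and ends with $\theta=1$. So both its initial move and its translations are carried out by changing $\theta$ alone.

To *refresh* a coordinate, we read $X_e$, store it as $\tilde X_e$, and update its length and gradient in every copy. We refresh:

- every reported coordinate;
- all ports at the start and end of each round;
- all coordinates when $\mu$ changes.

Off the ports, the linear part of every objective is $c/\mu$, so other changes to the linear part or the spring affect only ports. The reporting guarantee gives, even in the middle of a step,
$$\tilde\ell_e|X_e-\tilde X_e|=O(r^2\iota). \tag{12}$$
The logarithmic terms of $B$ have weight $1$. So outside replays, $\tilde X$ determines every slack to relative error $O(r^2\iota)$.

**Replays.** Call a coordinate *touched* if it has been refreshed during the current Push. Let $\tilde a$ and $\tilde b$ be the values of $\tilde X$ at the start of the Push and of the replay. They are exact on the ports, and need to be saved only on touched coordinates. We compute lengths and gradients from $\tilde X-(1-\theta)(\tilde b-\tilde a)$, and compute $\bar s$ from $\tilde a$ and $\tilde b$.

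We refresh all touched coordinates whenever $\theta$ changes or the walls are added or removed. This happens $m^{o(1)}$ times per Push, and each touched coordinate is a port or has been reported. So the cost is as claimed.

An untouched coordinate needs no update. Its estimate does not depend on $\theta$. Its walls have weight at most $p_0kM^{-p_0}\le\iota$, and we omit them from the stored values.

**Accuracy.** We use induction on the steps, so (10) holds when a step begins. In a replay, the error in a slack is $O(r^2\iota)(s(x)+\bar s)=O(r^2M\iota)\,s(x)$. Every $\varphi'$ is therefore computed to relative error $O(p_0r^2M\iota)$.

Within round $j$ only one copy moves. So for $t>0$ a port has $|X_e-\tilde X_e|=O(\iota\eta_j/\beta_j)$, and its spring gradient has error $O(tN\iota\eta_j/\beta_j)=O(\iota\beta_j)$. The total gradient error is below $M^2\iota\,\tilde\ell_e=(\tau_*/M)\tilde\ell_e$. This proves (5).

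Outside Push, $B\le\bar\Pi-E/\mu=U^{O(1)}$, so the terms $\nu/s$ keep all slacks inverse polynomial. Inside Push, (10) does the same. Hence the stored numbers are polynomially bounded, as Theorem 3.2 requires.

**Cost estimate.** We maintain $c^\top\tilde X$ and $\tilde g^\top(X-\tilde X)$ exactly. A step changes the latter by a known amount, and a refresh reads the coordinate needed to correct both. In Settle, $|\tilde g_e-c_e/\mu|\le\tilde\ell_e$ off the ports. After the ports are refreshed, (12) shows that $c^\top\tilde X/\mu+\tilde g^\top(X-\tilde X)$ is within $m$ of $c^\top X/\mu$. ∎

## Appendix A: Applications of the Amortized Oracle

Write $\mathrm{opt}(z)=\min\{c^\top x:x\in\mathcal F,\ x_S=z\}$. We call an error *negligible* if it can be made smaller than any prescribed $U^{-O(1)}$. This is done by using a polynomially larger bound in Theorem 1.1 and a polynomially smaller radius in Theorem 3.1.

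### A.1 Three reductions

**Splitting.** We can add new coordinates whose sum equals a given coordinate, up to a constant, and still have a network polytope. For a flow coordinate, put a bundle of parallel arcs in series with its arc. For a tension coordinate, put a path in parallel with it.

**Interior points.** Given a flow polytope with integer data, compute an integral feasible flow [BCK+23]. Arcs with equal bounds, and arcs between different strongly connected components of the residual graph, have constant flow. Substitute their values and delete them.

In each component, close every residual arc into a walk through a root, using an in-tree and an out-tree. The sum of these walks is computable in linear time and uses each residual arc between $1$ and $O(m)$ times. Adding a sufficiently small multiple $\Theta(1/m)$ of it gives a point at distance $\Omega(1/m)$ from all bounds.

**Duality.** Consider circulations with $f^-\le f\le f^+$, where $f^-\le0\le f^+$. For $w$ supported on $S$, let $\mathrm{val}(w)=\min_f(c+w)^\top f$. Linear programming duality gives
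$$-\mathrm{val}(w)=\min\Big\{\sum_e(f_e^+q_e-f_e^-p_e):\ p,q\ge0,\ \ c+w-p+q\text{ is a tension}\Big\}.$$
Subdivide each arc into a path carrying the coordinates $p_e$, $q_e$ and, for $e\in S$, $w_e$. The last constraint then describes a translate of a tension space.

If $\|w\|_\infty\le R=U^{O(1)}$, optimal potentials can be taken to be shortest path distances. So we may put polynomial upper bounds on $p$ and $q$. The point $w=0$, $p=c_++1$, $q=(-c)_++1$ is interior. Thus, on this box, $-\mathrm{val}$ is the function $\mathrm{opt}$ of a $U^{O(1)}$-bounded network polytope with ports $w$. We call it the *dual polytope*.

### A.2 Side constraints

*Proof of Theorem 1.2.* Subtract an integral feasible flow to get a circulation problem. Let $S$ be the set of arcs occurring in $A$, so $|S|\le\mathrm{nnz}(A)$. For a large enough $W=U^{O(1)}$, it suffices to minimize
$$G(f)=c^\top f+W\|(Af-b)_+\|_1$$
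to error $1/U$. Form the dual polytope with $R=kUW$. By the minimax theorem,
$$-\min G=\min_{\lambda\in[0,W]^k}\ \mathrm{opt}(A^\top\lambda)+b^\top\lambda .$$

Given a number $\Gamma$, start a fresh copy of Theorem 1.1 and run Theorem 3.1 on $[0,W]^k$. On the query $\lambda_t$, ask $(A^\top\lambda_t,\,-\Gamma-b^\top\lambda_t)$. If the answer is $g_t$, return $Ag_t+b$ to the cutting plane method.

If the data structure halts, then $\min G\ge\Gamma$ up to negligible error, because $\mathrm{opt}$ is Lipschitz.

Otherwise we obtain affine functions $\alpha_t+g_t^\top w$ that bound $\mathrm{opt}$ from below for $\|w\|_\infty\le R$. Put
$$H(\lambda)=\max_t\ \alpha_t+(Ag_t+b)^\top\lambda .$$
The part of $[0,W]^k$ where $H<-\Gamma$ contains no ball of the chosen radius. Since the $g_t$ are polynomially bounded, $H\ge-\Gamma$ on the whole box, up to negligible error.

By the minimax theorem, some convex combination $(\bar\alpha,-\xi)$ of the pairs $(\alpha_t,g_t)$ satisfies
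$$-\bar\alpha+W\|(A\xi-b)_+\|_1\le\Gamma$$
up to negligible error. Finding it is a convex problem in $\tilde O(k)$ variables with subgradients computable in time $\tilde O(k^2)$. This takes time $\tilde O(k^3)$ by [JLSW20].

We also have $\mathrm{val}(w)-w^\top\xi\le-\bar\alpha$ for all $\|w\|_\infty\le R$. By the minimax theorem again,
$$\min_f\ c^\top f+R\|f_S-\xi\|_1\le-\bar\alpha .$$
After rounding $\xi$ to a fine grid, one minimum-cost flow computation finds such an $f$. Each column of $A$ has $\ell_1$ norm at most $kU$. Therefore $G(f)\le\Gamma$ up to negligible error.

Binary search on $\Gamma$ finishes the proof. Each run makes $\tilde O(k)$ queries, at an amortized cost of $\mathrm{nnz}(A)\,m^{o(1)}$ each, in addition to $m^{1+o(1)}+\tilde O(k^3)$. ∎

### A.3 Convex couplings

*Proof of Theorem 1.3.* By Section A.1 we may assume that $\mathcal F$ is polynomially bounded. Normalize $h(0)=0$.

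First suppose the arc costs are linear. Split each port into a new port and a coordinate confined to $[-\eta,\eta]$, for a small inverse polynomial $\eta$. This changes objective values by at most $Uk\eta$. If $\Gamma\ge\mathrm{OPT}+Uk\eta$, the set
$$K_\Gamma=\{z:\mathrm{opt}(z)+h(z)\le\Gamma\}$$
now contains a ball of radius $\eta$.

Run Theorem 3.1 on a box containing all possible port values. On the query $z$, ask the data structure $(z,\Gamma-h(z))$. If it answers $g$, every $z'\in K_\Gamma$ satisfies $(g+\nabla h(z))^\top(z'-z)<0$, so we return $g+\nabla h(z)$.

If the cutting plane method finishes, then $\mathrm{OPT}>\Gamma-Uk\eta$. If the data structure halts, convexity gives $\hat\zeta\le\Gamma-h(\hat z)$. Its point then has value at most $\Gamma$, up to negligible error. Binary search on $\Gamma$ solves the linear case.

For convex $\phi_e$, divide each interval $[x_e^-,x_e^+]$ into polynomially many equal cells. Given a current solution $x$, let $\hat x_e$ be the grid point nearest to $x_e$. Interpolate $\phi_e$ at $\hat x_e$, at the grid points $2^j$ cells away from it, and at the two endpoints. The interpolant $\tilde\phi_e\ge\phi_e$ has $O(\log m)$ pieces. Splitting makes it linear, and filling all pieces to the same fraction gives an interior point.

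For any grid point $v$, the midpoint of $\hat x_e$ and $v$ lies in a piece contained between them. So for an optimum $x^*$,
$$\tilde\phi_e\Big(\frac{x_e+x_e^*}2\Big)\le\frac{\phi_e(x_e)+\phi_e(x^*_e)}2$$
up to negligible error. Since $h$ is convex, solving the interpolated problem halves the optimality gap, again up to negligible error. We repeat this $O(\log m)$ times. ∎

### A.4 Games

*Proof of Theorem 1.4.* Shift both flows to circulations, which changes only the affine part of the payoff. The first player minimizes $c^\top f-\mathrm{val}'(-Q^\top f_S)$, where $\mathrm{val}'$ belongs to the second network.

Take the product of the first flow polytope and the dual polytope of the second. Apply Theorem 1.3 with their linear costs and
$$h(f_S,w)=2U\|w+Q^\top f_S\|_1 .$$
This penalty is exact, because $\mathrm{val}'$ is $2U$-Lipschitz in $\ell_1$. Its oracle takes time $O(k^2)$. We obtain a nearly optimal strategy for the first player. The second player is symmetric. ∎

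### A.5 Cuts with a submodular term

*Proof of Theorem 1.5.* Assume $F_0(\emptyset)=0$. Add a root of potential $0$, joined to every vertex, and let the other potentials range over $[0,1]$. Setting them all to $1/2$ gives an interior point. Apply Theorem 1.3 to the Lovász extension
$$\sum_{e=(v,v')}\mathrm{cap}_e\,(\pi_v-\pi_{v'})_++\sum_va_v\pi_v+\hat F_0(\pi_K).$$
The value and a subgradient of $\hat F_0$ take time $O(k\,\mathrm{EO}+k\log k)$.

This objective is the average of $F$ over the threshold sets of $\pi$, and its minimum is $\min F$. Since $F$ is integer valued, a solution with error less than $1$ has an optimal threshold set. We find it by sorting, using $O(k)$ evaluations of $F_0$. ∎
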